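# A Sharp Data Threshold for Policy Evaluation in Linear Gaussian Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomanufacturing batches are expensive, so feedback policies are often assessed on a fitted model. We determine how many batches this takes in the linear Gaussian dynamic Bayesian network of Zheng et al. (2021), with $n$ state variables, at most $n$ actions, and $H$ stages. We assume a terminal linear reward, known means and variances, a non-expansive closed loop, and a ratio of noise to excitation of at most $\gamma\ge2$. If $H$ exceeds a constant multiple of $\log n$, the worst-case number of batches needed for accuracy $\varepsilon\le 1/4$ is of order $\gamma nH/\log(1+n\varepsilon^2)$. When $n\to\infty$ and $H/\log n\to\infty$ with $\gamma$ and $\varepsilon$ fixed, there is a sharp threshold at $\gamma nH/(2\log n)$. Below it, no method can reliably determine even the sign of a policy's value. Above it, an explicit estimator is consistent. The posterior-mean estimator of Zheng et al., taken with a flat prior, has its threshold at exactly twice this number.

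## 1. Introduction

A production batch passes through many stages, and the effect of an early disturbance on the final product depends on all of them. Zheng et al. (2021) describe such a process by a dynamic Bayesian network (DBN) with separate linear coefficients at each stage. Their method, DBN-RL, scores a linear feedback policy by its posterior expected reward, which is built from products of stage matrices called pathway coefficients. In their case study it performs well with 15 batches. Their theory concerns the optimizer, and leaves open how many batches the score requires and whether another method could use far fewer.

Classical efficiency theory does not settle this. For a non-expansive closed loop, a first-order calculation gives an error of order $\sqrt{H/R}$ from $R$ batches, whatever the state dimension $n$. But the error made at one stage spreads over all $n$ directions, and errors at later stages carry it back into the direction of interest. We show that exactly half of the resulting growth rate can be removed.

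Our results concern a terminal reward, known means and variances, a non-expansive closed loop, and a coverage constant $\gamma\ge2$. There are four contributions. 1) For $H\gtrsim\log n$ and $\varepsilon\le1/4$, the minimax number of batches for accuracy $\varepsilon$ is of order $\gamma nH/\log(1+n\varepsilon^2)$. The flat-prior DBN-RL estimator attains this order. 2) For fixed $\gamma$ and $\varepsilon$, as $n\to\infty$ and $H/\log n\to\infty$, every method needs $(1-o(1))\gamma nH/(2\log n)$ batches in the worst case. 3) In the same limit, a new estimator attains this bound, whereas the flat-prior DBN-RL estimator needs twice as many batches. 4) If the process noise is isotropic and constant in time, the number $m$ of actions replaces $n$ in the rate, up to an additive $n$ and a factor $\log(en/m)$.

## 2. Literature Review

The closest work on off-policy evaluation is by Duan and Wang (2020). They prove nearly matching bounds for a plug-in estimator with $d$ linear features. Their leading term has no explicit dimension factor, their upper bound requires order $dH^3$ transitions, and their lower bound holds for sufficiently large samples. Li and Jiang (2026) give a dimension-free, data-dependent bound under realizability, with the dimension reappearing in higher-order terms of the a priori version. Wang et al. (2021) prove exponential lower bounds when nothing prevents errors from being amplified. These models differ from ours, and the results do not locate the sample size at which evaluation first becomes possible. Logarithmic savings in the dimension occur in bandit evaluation (Ma et al. 2022), through polynomial approximation. We know of no earlier threshold of the kind proved here.

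Our lower bound follows the heat-flow approach to strong data processing of Chen et al. (2022) and Klartag and Ordentlich (2024). Combining their inequality with the curvature bound for $SO(n)$ loses a factor of two. We recover it by transferring the Fisher information to the sphere. The logarithm has the same source as in the cutoff for spherical Brownian motion (Saloff-Coste 1994).

Our estimator combines several known ideas. Only the skew-symmetric part of the noise matters, to first order, when estimating an orthogonal matrix (see Gao and Zhang 2021). The cubic orthogonalization step goes back to Kovarik (1970) and Björck and Bowie (1971). Extrapolating a family of biased estimators is the principle of SIMEX (Cook and Stefanski 1994), and recovery of bounded analytic functions by Blaschke products is classical (Osipenko 1976). Martingale moment bounds for matrix products are also standard (Huang et al. 2020). The main new step is Lemma 4, which halves the variance exponent for arbitrary contractions, including those far from orthogonal.

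## 3. Modeling Dynamics, Policies, and Batch Complexity

Section 3.1 gives the model, Section 3.2 the assumptions, and Section 3.3 the DBN-RL estimator. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $C$ denotes absolute constants, and $G,G_t,G_t'$ denote independent $n\times n$ matrices of independent standard normals. All proofs are in the Appendix.

### 3.1 Dynamics and Policies

Let $n\ge3$ and $1\le m\le n$. Measured from their means, the states $s_t\in\mathbb R^n$ and actions $a_t\in\mathbb R^m$ of a batch satisfy
$$
s_1=V_1z_1,\qquad s_{t+1}=A_ts_t+B_ta_t+V_{t+1}z_{t+1},\qquad t=1,\dots,H. \tag{1}
$$
The vectors $z_t\sim N(0,I)$ and $a_t\sim N(0,\Lambda_t)$ are independent, and $V_t,\Lambda_t$ are diagonal and positive definite. The data $\mathcal D$ consist of $R$ independent batches.

We wish to evaluate the policy $a_t=K_ts_t$, started from a unit vector $x$, for the reward $c^\top s_{H+1}$ with $|c|=1$. Its value is
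$$
J=c^\top M_H\cdots M_1x,\qquad M_t=A_t+B_tK_t. \tag{2}
$$
The *specification* $(V,\Lambda,K,x,c)$ is known. The *model* $w=(A_t,B_t)_{t\le H}$ is unknown.

### 3.2 Assumptions and Batch Complexity

**Assumption 1 (Non-expansive closed loop).** $\|M_t\|\le1$ for all $t$.

Thus the policy does not amplify deviations, and $|J|\le 1$. The open loop may be unstable.

**Assumption 2 (Coverage).** Let $\Sigma_t$ be the covariance of $s_t$ in (1). For a known $\gamma\ge2$ and all $t$,
$$
\Gamma_t:=\|V_{t+1}\|^2\left(\Sigma_t^{-1}+K_t^\top\Lambda_t^{-1}K_t\right)\preceq\gamma I .
$$

For example, if $V_t=vI$, $\Lambda_t=v^2I$ and $\|K_t\|\le1$, then every model satisfies Assumption 2 with $\gamma=2$.

Let $R^*(\varepsilon)$ be the least $R$ such that, for every specification, some possibly randomized estimator has $P(|\hat J-J|>\varepsilon)\le1/4$ for all models satisfying Assumptions 1–2. Exact constants are obtained in the limit
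$$
n\to\infty,\qquad \frac H{\log n}\to\infty,\qquad \gamma\text{ fixed},\qquad \frac{R\log n}{\gamma nH}\to\alpha\in(0,\infty). \tag{3}
$$

### 3.3 The DBN-RL Estimator

Let $S_t$ and $X_t$ have as columns the $R$ observations of $s_t$ and of $(s_t;a_t)$, respectively. Put $\bar K_t=(I;K_t)$, the vertical stack, and
$$
\hat M_t=S_{t+1}X_t^\top(X_tX_t^\top)^{-1}\bar K_t,\qquad W_t=\bar K_t^\top(X_tX_t^\top)^{-1}\bar K_t .
$$
DBN-RL scores the policy by $E[J\mid\mathcal D]$. We study the flat limit of its Gaussian prior, with no restriction on the range of the coefficients.

**Proposition 1.** *Under a flat prior on $w$, and for $R\ge n+m$, the posterior mean of $J$ is $\hat J_{\rm DBN}=c^\top\hat M_H\cdots\hat M_1x$.*

We will compare the data with direct noisy observations of the $M_t$. For $\delta\in(0,1/2]$ with $\delta^2R\ge8n$, define
$$
\tau_\pm^2=\frac{\gamma}{(1\mp\delta)^2R},\qquad p_{\rm bad}=2He^{-\delta^2R/8}. \tag{4}
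$$
In finite-sample statements we take $\delta=1/2$. Under (3) we take $\delta^2=8\max(n/R,R^{-1/2})$. Since $R/n\to\infty$ and $R/H\to\infty$, this gives
$$
p_{\rm bad}\to0,\qquad n\tau_\pm^2\to0,\qquad n\tau_\pm^2H=(1/\alpha+o(1))\log n. \tag{5}
$$

## 4. Lower Bounds for Arbitrary Methods

Section 4.1 constructs models with unknown orthogonal stage matrices. Section 4.2 bounds the information that the data carry about their product.

### 4.1 Two Families of Models

Let $O_1,\dots,O_H$ be orthogonal matrices.

* **Family I** ($m=n$, constant noise). Take $A_t=\frac1{1+\gamma}O_t$, $B_t=\frac\gamma{1+\gamma}O_t$, $K_t=I$, $\Lambda_t=\frac{1+\gamma}{\gamma^2}I$, $V_1^2=\frac{1+\gamma}\gamma I$, and $V_t=I$ for $t\ge2$. Put $\xi_t=(s_t+\gamma a_t)/(1+\gamma)$.
* **Family II** (any $m$, growing noise). Take $A_t=O_t$, $B_t=0$, $K_t=0$, $\Lambda_t=I$, $V_1=I$, and $V_{t+1}^2=\gamma(1+\gamma)^{t-1}I$. Put $\xi_t=s_t$.

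By induction, $\Sigma_t=\frac{1+\gamma}\gamma I$ in Family I and $\Sigma_t=(1+\gamma)^{t-1}I$ in Family II. Writing $V_{t+1}=v_{t+1}I$, both families satisfy
$$
M_t=O_t,\quad \Gamma_t=\gamma I,\quad s_{t+1}=O_t\xi_t+v_{t+1}z_{t+1},\quad \operatorname{Cov}(\xi_t)=\gamma^{-1}v_{t+1}^2I. \tag{6}
$$
Family I has a stable open loop and a constant state covariance. Family II serves only to cover $m<n$, a case we revisit in Section 5.3.

**Lemma 1.** *In either family, let $Y_t=O_t+\tau G_t$ with $0<\tau\le\tau_-$. Without knowing the $O_t$, one can generate from $(Y_t)_{t\le H}$ a data set whose law is within $p_{\rm bad}$ of that of $\mathcal D$ in total variation.*

### 4.2 Decay of Information Along a Pathway

For a probability density $f$ with respect to the uniform probability measure on $S^{n-1}$, let $\operatorname{Ent}f=\int f\log f$. The next lemma measures how much information about a direction is lost at a single stage.

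**Lemma 2.** *Let $O$ be Haar distributed on the orthogonal group, and let $Y=O+\tau G$. For a bounded density $f$, put $f_Y(u)=E[f(O^\top u)\mid Y]$. Then*
$$
E\operatorname{Ent}f_Y\le\rho\operatorname{Ent}f,\qquad \rho=\frac{1+4\kappa\tau\sqrt n}{1+\kappa},\qquad \kappa=\frac{(n-1)\tau^2}2 .
$$

A spherical cap of height parameter $\varepsilon\le1/4$ carries $O(1+n\varepsilon^2)$ units of information. By Lemma 2, a fraction of about $e^{-n\tau^2H/2}$ at most survives $H$ stages. Comparing these quantities gives the lower bound.

**Theorem 1.**

*(a) If $H\ge C\log n$ and $0<\varepsilon\le1/4$, then*
$$R^*(\varepsilon)\ge C^{-1}\frac{\gamma nH}{\log(1+n\varepsilon^2)}.$$

*(b) Assume (3) with $\alpha<1/2$, and fix $\varepsilon\in(0,1)$. On either family there are two priors, supported on $\{J>\varepsilon\}$ and on $\{J<-\varepsilon\}$, under which the laws of $\mathcal D$ have total variation distance tending to zero.*

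The obstruction also affects policy search, and it survives access to an accurate nominal model.

**Corollary 1.** *Consider Family I in the setting of Theorem 1(b).*

*(a) Replace $K_1$ by $\theta I$ with $\theta\in[-1,1]$. Any rule for choosing $\theta$ falls more than $2\varepsilon/3$ short of the best value, with probability at least $1/2-o(1)$, on some model.*

*(b) Suppose that $\log H=o(n)$ and $r^2H/\log n\to\infty$. Theorem 1(b) remains true if the data include $\bar M_t=M_t+rG_t'/(3\sqrt n)$, although $\max_t\|\bar M_t-M_t\|\le r$ with probability tending to one.*

## 5. Policy Evaluation at the Optimal Rate

Section 5.1 analyzes DBN-RL. Section 5.2 closes the remaining factor of two, and Section 5.3 treats processes with few actions.

### 5.1 The Threshold of DBN-RL

**Theorem 2.** *Let Assumptions 1–2 hold.*

*(a) If $H\ge\log n$, $0<\varepsilon\le1/4$ and $R\ge C\gamma nH/\log(1+n\varepsilon^2)$, then $P(|\hat J_{\rm DBN}-J|>\varepsilon)\le1/4$.*

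*(b) Assume (3). If $\alpha>1$, then $\hat J_{\rm DBN}-J\to0$ in probability, uniformly over specifications and models. If $\alpha<1$, then in either family with $O_t=I$ and $c\perp x$, we have $J=0$ and $|\hat J_{\rm DBN}|\to\infty$ in probability.*

### 5.2 Orthogonalization and Extrapolation

If the $M_t$ were orthogonal, an orthogonalization step would remove half of the noise variance in $\hat M_t$. For other contractions, that step changes the target. We therefore vary its strength $\lambda$ and define
$$
F_t(\lambda)=M_t+\tfrac\lambda2(M_t-M_tM_t^\top M_t),\qquad \phi(\lambda)=c^\top F_H(\lambda)\cdots F_1(\lambda)x .
$$
We estimate $\phi$ near $\lambda=1$, where the noise is small, and extrapolate to $\phi(0)=J$.

**Algorithm 1.** Input: $\mathcal D$, the specification, $\eta\in(0,1/8]$, and an integer $k\ge1$. Set $\tau=\tau_+$.

1. Form $Y_t$ by adding an independent $N(0,\tau^2I-(V_{t+1})_{ii}^2W_t)$ vector to row $i$ of $\hat M_t$, for each $i$ and $t$. Return $0$ if any of these matrices is not positive semidefinite.
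2. At the nodes $\lambda_j=1-2\eta+j\eta/k$, $j=1,\dots,k$, compute $\hat\phi(\lambda)=c^\top\hat F_H(\lambda)\cdots\hat F_1(\lambda)x$, where
$$\hat F_t(\lambda)=Y_t+\tfrac\lambda2\left(Y_t-Y_tY_t^\top Y_t+(2n+1)\tau^2Y_t\right).$$
3. Return $\hat J=\sum_j\omega_j\hat\phi(\lambda_j)$, where
$$\omega_j=(1-\lambda_j^2)\prod_{i\ne j}\frac{\lambda_i(1-\lambda_i\lambda_j)}{\lambda_i-\lambda_j}.$$

Step 2 takes $O(kHn^2)$ operations. Each step is justified by one lemma.

**Lemma 3.** *Under Assumption 2, there is a coupling under which, with probability at least $1-p_{\rm bad}$, Step 1 succeeds and $Y_t=M_t+\tau_+G_t$ for all $t$.*

**Lemma 4.** *Let Assumption 1 hold and let $Y_t=M_t+\tau G_t$. For each $\eta\in(0,1/8]$ there are $\nu_\eta,C_\eta>0$ such that, if $n\tau^2\le\nu_\eta$ and $\lambda\in[1-2\eta,1]$, then*
$$
E\hat\phi(\lambda)=\phi(\lambda),\qquad \operatorname{Var}\hat\phi(\lambda)\le\frac{C_\eta}n\exp\left\{\left(\tfrac12+2\eta\right)n\tau^2H\right\}.
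$$

**Lemma 5.** *Under Assumption 1, $|J-\sum_j\omega_j\phi(\lambda_j)|\le(1-\eta)^k$ and $\sum_j|\omega_j|\le(2e/\eta)^k$.*

**Theorem 3.** *Assume (3) with $\alpha>1/2$. There are $\eta,\beta>0$ depending only on $\alpha$, and $k=O(\log n)$, for which Algorithm 1 satisfies $P(|\hat J-J|>n^{-\beta})\to0$, uniformly over specifications and models satisfying Assumptions 1–2.*

Theorems 1(b) and 3 together give the exact batch complexity. For fixed $\gamma\ge2$ and $\varepsilon\in(0,1)$, as $n\to\infty$ and $H/\log n\to\infty$,
$$
R^*(\varepsilon)=(1+o(1))\,\frac{\gamma nH}{2\log n}.
$$

### 5.3 Processes with Few Actions

With constant noise, disturbances accumulate in the directions that the policy leaves alone. The data then explore those directions well, and the rate depends mainly on $m$. Define $R_0^*(\varepsilon)$ like $R^*(\varepsilon)$, using only specifications with $V_1\succeq I$ and $V_t=I$ for $t\ge2$.

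**Theorem 4.** *If $H\ge C\log(2m)$ and $0<\varepsilon\le1/4$, then*
$$
\frac{C^{-1}\gamma mH}{\log(1+m\varepsilon^2)}\le R_0^*(\varepsilon)\le C\log\frac{en}m\left(n+\frac{\gamma mH}{\log(1+m\varepsilon^2)}\right).
$$
*The upper bound is achieved by $\hat J_{\rm DBN}$.*

## 6. Conclusion

For evaluating a non-expansive policy with known means and variances, flat-prior DBN-RL uses the optimal order of data. In the limit (3), its worst-case requirement can be halved and cannot be reduced further. This constant is asymptotic, and we make no numerical claim about the five-dimensional case study of Zheng et al. Our upper bounds also concern a given policy, and do not cover optimization over a large policy class. The exact constant for polynomially small $\varepsilon$ and the gap in Theorem 4 remain open.

## Appendix: Proofs

### A.1 Preliminaries

We use four known facts.

* **(F1)** For $p\le R$, all singular values of a standard Gaussian $p\times R$ matrix lie within $\sqrt p+u$ of $\sqrt R$ with probability at least $1-2e^{-u^2/2}$. Also $E\|G\|\le2\sqrt n$ (Davidson and Szarek 2001). The tail bound implies $E\|G\|^4\le Cn^2$.
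* **(F2)** For a polynomial $g$ and $Y=M+\tau G$, we have $\operatorname{Var}g(Y)\le\tau^2E\|\nabla g(Y)\|_F^2$ (the Gaussian Poincaré inequality).
* **(F3)** A smooth positive density on $S^{n-1}$ satisfies $\int|\nabla f|^2/f\ge2(n-1)\operatorname{Ent}f$ (Mueller and Weissler 1982).
* **(F4)** Let $\mathrm{KL}(P\|Q)<\infty$, and let $Q$ have a finite fourth moment. Let $P_r,Q_r$ be their convolutions with $N(0,rI)$, and put $g=dP_r/dQ_r$. For $r>0$, $\frac d{dr}\mathrm{KL}(P_r\|Q_r)=-\frac12\int|\nabla g|^2/g\,dQ_r$ (Klartag and Ordentlich 2024, Proposition 1.5).

The columns of $X_t$ are independent $N(0,\Omega_t)$ vectors, where $\Omega_t=\operatorname{diag}(\Sigma_t,\Lambda_t)$. Define the event
$$
\mathcal E_t=\{(1-\delta)^2R\,\Omega_t\preceq X_tX_t^\top\preceq(1+\delta)^2R\,\Omega_t\}.
$$
Since $\sqrt{n+m}\le\delta\sqrt R/2$, (F1) shows that all the $\mathcal E_t$ hold with probability at least $1-p_{\rm bad}$.

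### A.2 Proof of Proposition 1

The likelihood is a product over $t$ of Gaussian regression likelihoods, and each $X_t$ has full row rank almost surely. Under the posterior, the pairs $(A_t,B_t)$ are therefore independent Gaussians centered at their least-squares estimates. The claim follows because (2) is linear in each pair. ∎

### A.3 Proof of Lemma 1

Draw the initial states and all actions from their known laws. At stage $t$, stop with an arbitrary output if $\mathcal E_t$ fails. This can be checked, since $\Omega_t$ does not depend on the orthogonal matrices.

Otherwise let $\Xi_t$ collect the $R$ values of $\xi_t$. By (6) and $\mathcal E_t$, we have $\tau\|\Xi_t\|\le v_{t+1}$. With a fresh standard Gaussian $n\times R$ matrix $Z$, set
$$
S_{t+1}=Y_t\Xi_t+Z\,(v_{t+1}^2I-\tau^2\Xi_t^\top\Xi_t)^{1/2}.
$$
Given the past, the rows of $S_{t+1}-O_t\Xi_t$ are independent $N(0,v_{t+1}^2I)$ vectors. The simulation thus has the true law up to the first failure of an $\mathcal E_t$. ∎

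### A.4 Proof of Lemma 2

**Step 1: Symmetry.** For $0<r\le\tau^2$, let $Y=O+\sqrt rG$ and $D(r)=E\operatorname{Ent}f_Y$. The density $f_y$ is a mixture of rotated copies of $f$. By convexity,
$$0\le\operatorname{Ent}f_y\le D_0:=\operatorname{Ent}f.$$

The posterior density of $O$ is proportional to $\exp(\langle O,y\rangle/r)$. Hence $f_{Uy}(Uu)=f_y(u)$ for every orthogonal $U$. As $UY$ has the same law as $Y$, the joint law of $f_Y(u)$, $|\nabla f_Y(u)|$ and $\|Y\|$ does not depend on $u$.

Fix $u$ and put $g(y)=f_y(u)$, a smooth positive function of $y$. Let $Q$ be Haar measure and $dP=f(O^\top u)\,dQ$. Then $g=dP_r/dQ_r$, and so $D(r)=\mathrm{KL}(P_r\|Q_r)$. By (F4),
$$D'(r)=-\tfrac12E\left[\|\nabla g(Y)\|_F^2/g(Y)\right].$$

**Step 2: Transfer to the sphere.** For a unit vector $v\perp u$, let $T=vu^\top-uv^\top$. Then $f_y(e^{\theta T}u)=g(e^{-\theta T}y)$. Differentiate at $\theta=0$ and use $\|Ty\|_F\le\sqrt2\|y\|$ to obtain
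$$|\nabla f_y(u)|^2\le2\|y\|^2\|\nabla g(y)\|_F^2.$$
Averaging over $u$ by Step 1 and applying (F3) gives
$$
D'(r)\le-\frac{n-1}2E\left[\|Y\|^{-2}\operatorname{Ent}f_Y\right].
$$

**Step 3: Integration.** We have $\|Y\|^{-2}\ge1-2\sqrt r\|G\|$. Since $D$ is nonincreasing, (F1) yields
$$
D'(r)\le-\frac{n-1}2\left(D(\tau^2)-4\tau\sqrt n\,D_0\right).
$$
Integrating over $(0,\tau^2]$ gives $D(\tau^2)\le D_0-\kappa D(\tau^2)+4\kappa\tau\sqrt nD_0$, which is the claim. ∎

### A.5 Proof of Theorem 1 and Corollary 1

**Step 1: Two priors.** Let $f$ be the uniform density on the cap $\{u:x^\top u>\varepsilon\}$. Represent a uniform point as a normalized Gaussian vector $(g_1,g')$. The cap has measure at least
$$P(|g'|^2\le2n)\,P\left(g_1>\varepsilon\sqrt{2n/(1-\varepsilon^2)}\right).$$
The first factor is at least $1/2$, and $P(g_1>a)\ge e^{-a^2-1}/\sqrt{2\pi}$ for $a\ge0$. Therefore $\operatorname{Ent}f\le3+2n\varepsilon^2/(1-\varepsilon^2)$.

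Under $\Pi_0$, let the $O_t$ be independent and Haar distributed. Let $\Pi_\pm$ be $\Pi_0$ conditioned on $\pm J>\varepsilon$. Write $P_0,P_\pm$ for the resulting laws of $(Y_t)$, where $Y_t=O_t+\tau G_t$. Under $\Pi_0$, put $f_0=f$ and
$$
f_t(u)=E[f(O_1^\top\cdots O_t^\top u)\mid Y_1,\dots,Y_t].
$$
The pairs $(O_t,Y_t)$ are independent, so $f_t=(f_{t-1})_{Y_t}$. Lemma 2 gives $E\operatorname{Ent}f_H\le\rho^H\operatorname{Ent}f$.

Now $d\Pi_\pm/d\Pi_0=f(\pm O_1^\top\cdots O_H^\top c)$, and hence $dP_\pm/dP_0=f_H(\pm c)$. The law of $f_H(u)$ does not depend on $u$. Consequently,
$$
\mathrm{KL}(P_\pm\|P_0)=E\operatorname{Ent}f_H\le\rho^H\left(3+\frac{2n\varepsilon^2}{1-\varepsilon^2}\right)=:\mathcal K. \tag{7}
$$
If $\tau\le\tau_-$, Pinsker's inequality and Lemma 1 bound the total variation distance between the two laws of $\mathcal D$ by $\sqrt{2\mathcal K}+2p_{\rm bad}$. An estimate within $\varepsilon$ of $J$ identifies the prior by its sign. Thus $R<R^*(\varepsilon)$ whenever this distance is below $1/2$, since batches can always be discarded.

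**Step 2: Part (b).** Take $\tau=\tau_-$. By (5), $\log\rho=-(1+o(1))n\tau^2/2$. Hence $\mathcal K\le n^{1-1/(2\alpha)+o(1)}\to0$.

**Step 3: Part (a) when $n\varepsilon^2\ge C_1$.** Here $C_1$ is a large absolute constant. Put $\ell=\log(1+n\varepsilon^2)\le\log n$, so that we may assume $H\ge2048\ell$. Take
$$\tau^2=\frac{32\ell}{nH},\qquad R=\left\lfloor\frac{\gamma nH}{72\ell}\right\rfloor .$$
Then $R\ge32n$, $\tau\le\tau_-$ and $\tau\sqrt n\le1/8$. It follows that
$$\rho\le\frac{1+\kappa/2}{1+\kappa}\le e^{-\kappa/4}\le e^{-n\tau^2/16}.$$
Thus $\rho^H\le e^{-2\ell}$ and $\mathcal K\le3/(1+n\varepsilon^2)$. For large $C_1$, the ratio $R/H$ is large as well, so $\sqrt{2\mathcal K}+2p_{\rm bad}<1/2$.

**Step 4: Part (a) when $n\varepsilon^2<C_1$.** It suffices to prove $R^*(\varepsilon)\ge\gamma H/(32\varepsilon^2)$. Take $V_t=I$, $\Lambda_t=I/(\gamma-1)$, $A_t=0$, $B_t=b\,e_1e_1^\top$, $K_t=e_1e_1^\top$ and $x=c=e_1$. Both assumptions hold for $b\in\{1,1-4\varepsilon/H\}$.

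The two values $J=b^H$ differ by at least $1-e^{-4\varepsilon}>2\varepsilon$. The divergence between the two data laws is
$$\frac{RH(4\varepsilon/H)^2}{2(\gamma-1)}\le\frac{16R\varepsilon^2}{\gamma H}.$$
If $R<\gamma H/(32\varepsilon^2)$, Pinsker's inequality makes their total variation distance less than $1/2$.

**Step 5: The corollary.** In (a), the value of policy $\theta$ is $(1+\gamma\theta)J/(1+\gamma)$. Choosing $\theta$ with $\theta J\le0$ loses at least $\gamma|J|/(1+\gamma)>2\varepsilon/3$. By Step 2, this happens with probability at least $1/2-o(1)$ under one of the priors.

In (b), the precision-weighted average of $Y_t$ and $\bar M_t$ is sufficient for $O_t$. Its noise has precision $\tau_-^{-2}+9n/r^2=(1+o(1))\tau_-^{-2}$, so (7) still tends to zero for the enlarged observations. Apply Lemma 1 to the $Y_t$ as before. Finally, (F1) gives $P(\max_t\|G_t'\|>3\sqrt n)\le2He^{-n/2}\to0$. ∎

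### A.6 Proof of Lemma 3

Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$ and all auxiliary randomness used before stage $t$. Given $\mathcal F_t$, the rows of $\hat M_t-M_t$ are independent, and row $i$ is $N(0,(V_{t+1})_{ii}^2W_t)$.

On $\mathcal E_t$, set $\tilde M_t=\hat M_t$ and $\tilde W_t=W_t$. Off $\mathcal E_t$, set $\tilde W_t=\bar K_t^\top\Omega_t^{-1}\bar K_t/R$, and draw $\tilde M_t$ afresh from the same conditional law with $\tilde W_t$ in place of $W_t$. In both cases,
$$
\frac{\Gamma_t}{(1+\delta)^2R}\preceq\|V_{t+1}\|^2\tilde W_t\preceq\frac{\Gamma_t}{(1-\delta)^2R}\preceq\tau_+^2I. \tag{8}
$$
Step 1 can therefore always be applied to $(\tilde M_t,\tilde W_t)$. Its output is $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, has the law of $M_t+\tau_+G$. These outputs are thus independent. They agree with the actual $Y_t$ on $\bigcap_t\mathcal E_t$. ∎

### A.7 Proof of Theorem 2

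**Step 1: Variance.** Let $x_1=x$ and $x_{t+1}=\tilde M_tx_t$, with $\tilde M_t$ as in A.6. Then $\hat J_{\rm DBN}=c^\top x_{H+1}$ on $\bigcap_t\mathcal E_t$. Put $\Phi_{h,t}=M_{t-1}\cdots M_h$, with $\Phi_{t,t}=I$, and $g_t=E[x_t^\top\Gamma_tx_t]$. The vectors $\zeta_h=(\tilde M_h-M_h)x_h$ are martingale differences, and (8) gives
$$
x_t=\Phi_{1,t}x+\sum_{h<t}\Phi_{h+1,t}\zeta_h,\qquad E\zeta_h\zeta_h^\top\preceq\frac{g_h}{(1-\delta)^2R}I. \tag{9}
$$
Since $g_t\le\gamma E|x_t|^2$, we have $E|x_{t+1}|^2\le(1+n\tau_+^2)E|x_t|^2$. For every unit vector $c$, the variable $c^\top x_{H+1}$ has mean $J$ and
$$
\operatorname{Var}(c^\top x_{H+1})\le\frac{\sum_{t\le H}g_t}{(1-\delta)^2R}\le\frac{e^{n\tau_+^2H}-1}n. \tag{10}
$$

In (a), the hypothesis makes $R/\max(n,H)$ large. Hence $R\ge32n$, $p_{\rm bad}\le1/8$ and $n\tau_+^2H\le\frac18\log(1+n\varepsilon^2)$. Then (10) is at most $\varepsilon^2/8$, and Chebyshev's inequality applies. Under (3), (10) is at most $n^{1/\alpha-1+o(1)}$, which proves consistency for $\alpha>1$.

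**Step 2: Growth of the estimated state.** Now let $\alpha<1$ and $O_t=I$. By (6) and (8), the conditional law of $x_{t+1}$ is $N(x_t,\tau_t^2|x_t|^2I)$ for some $\mathcal F_t$-measurable $\tau_t\ge\tau_-$.

For $n\ge5$, a noncentral chi-square variable satisfies $E[1/\chi_n^2(\mu)]\le1/(n-4+\mu)$. Indeed, this expectation equals $E[1/(n-2+2N)]$ with $N\sim\text{Poisson}(\mu/2)$, and
$$
1=E\frac{n-4}{n-4+2N}+E\frac{\mu}{n-2+2N}\ge E\frac{n-4+\mu}{n-2+2N}.
$$
Applying this at each stage with $\mu=\tau_t^{-2}$ gives
$$E|x_{H+1}|^{-2}\le(1+(n-4)\tau_-^2)^{-H}=n^{-1/\alpha+o(1)}.$$

**Step 3: Direction.** Choose $\beta$ with $\max(1,1/\alpha-1)<\beta<1/\alpha$. By Step 2 and Markov's inequality, $|x_{H+1}|^2\ge2n^\beta$ with probability tending to one. By (10) with $c=x$, also $(x^\top x_{H+1})^2\le n^\beta$ with probability tending to one. Thus the projection of $\hat M_H\cdots\hat M_1x$ on $x^\perp$ has squared length at least $n^\beta$ with probability tending to one.

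Applying an orthogonal $U$ to all states, and in Family I to all actions, preserves the law of the data. It maps $\hat M_t$ to $U\hat M_tU^\top$. Taking $Ux=x$ shows that the direction of the projection is uniform on the unit sphere of $x^\perp$. The inner product of this direction with $\sqrt n\,c$ converges in law to $N(0,1)$. Since $\beta>1$, we obtain $|\hat J_{\rm DBN}|\to\infty$ in probability. ∎

### A.8 Proof of Lemma 4

Put $\nu=n\tau^2\le1$ and suppress $\lambda$. The constant $C_\eta$ may change from line to line.

**Step 1: Mean and contraction.** We have $EGG^\top=EG^\top G=nI$ and $E[GM^\top G]=M$. Hence $E[YY^\top Y]=MM^\top M+(2n+1)\tau^2M$. This gives $E\hat F_t=F_t$, and independence gives $E\hat\phi=\phi$.

Fix a stage, and let $D=I-M^\top M$ and $D'=I-MM^\top$. The matrix $F$ has the same singular vectors as $M$. A singular value $\sigma$ becomes $\sigma(1+\lambda d/2)$, where $d=1-\sigma^2$. For any complex $\lambda$ with $|\lambda|\le1$,
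$$
\sigma^2|1+\lambda d/2|^2\le(1-d)(1+d/2)^2\le1-\tfrac34d^2. \tag{11}
$$
Thus $\|F\|\le1$. With $\Delta(u)=|u|^2-|Fu|^2$ and $\Delta'(y)=|y|^2-|F^\top y|^2$, we also obtain
$$|Du|^2\le\tfrac43\Delta(u),\qquad |D'y|^2\le\tfrac43\Delta'(y).$$

**Step 2: Noise at one stage.** The gradient of $y^\top\hat Fu$ with respect to $Y$ is
$$
\left(1+\tfrac\lambda2+\tfrac\lambda2(2n+1)\tau^2\right)yu^\top-\tfrac\lambda2\left(yu^\top Y^\top Y+Yuy^\top Y+YY^\top yu^\top\right).
$$
This differs from
$$
\left[(1-\tfrac\lambda2)yu^\top-\tfrac\lambda2Muy^\top M\right]+\tfrac\lambda2\left(yu^\top D+D'yu^\top\right)
$$
by a matrix of Frobenius norm at most $C(\nu+\tau\|G\|+\tau^2\|G\|^2)|u||y|$. By (F1), the mean square of that norm is at most $C\nu|u|^2|y|^2$.

We have $\langle yu^\top,Muy^\top M\rangle=(y^\top Mu)^2\ge0$. The squared norm of the bracket is therefore at most
$$\left((1-\tfrac\lambda2)^2+\tfrac{\lambda^2}4\right)|u|^2|y|^2\le\left(\tfrac12+\tfrac\eta4\right)|u|^2|y|^2.$$
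Use (F2), Step 1, and $(a+b)^2\le(1+\eta/2)a^2+(1+2/\eta)b^2$. For $\nu$ small enough in terms of $\eta$,
$$
\operatorname{Var}(y^\top\hat Fu)\le\tau^2\left[(\tfrac12+\eta)|u|^2|y|^2+C_\eta\Delta(u)|y|^2+C_\eta|u|^2\Delta'(y)\right]. \tag{12}
$$
In particular,
$$\operatorname{Var}(y^\top\hat Fu)\le C_\eta\tau^2|u|^2|y|^2. \tag{13}$$

**Step 3: The two excess terms telescope.** Let $u_1=x$ and $u_{t+1}=\hat F_tu_t$. Put $p_t=E|u_t|^2$ and $\ell_t=E\Delta_t(u_t)$. By (13), $p_{t+1}\le p_t-\ell_t+C_\eta\nu p_t$. Summing gives
$$
\sum_{t\le T}\ell_t\le1+C_\eta\nu\sum_{t\le T}p_t. \tag{14}
$$
Fix $T\le H$. Let $\Psi_t=F_T\cdots F_t$, with $\Psi_{T+1}=I$, and put $q_t=\|\Psi_t\|_F^2$. Then $0\le q_t\le q_{t+1}\le n$. The terms of
$$u_{T+1}=\Psi_1x+\sum_{t\le T}\Psi_{t+1}(\hat F_t-F_t)u_t$$
are orthogonal in $L^2$.

Apply (12), conditionally on $u_t$, to each row $y$ of $\Psi_{t+1}$. Over these rows, $|y|^2$ sums to $q_{t+1}$ and $\Delta_t'(y)$ sums to $q_{t+1}-q_t$. Hence
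$$
p_{T+1}\le1+(\tfrac12+\eta)\nu\sum_{t\le T}p_t+C_\eta\nu\sum_{t\le T}\ell_t+C_\eta\tau^2\sum_{t\le T}p_t(q_{t+1}-q_t).
$$
The last term is at most $C_\eta\nu\bar p_T$, where $\bar p_T=\max_{t\le T}p_t$. Insert (14), and note that the resulting bound increases with $T$. We obtain
$$
(1-C_\eta\nu)\bar p_{T+1}\le1+C_\eta\nu+(\tfrac12+\eta+C_\eta\nu)\,\nu\sum_{t\le T}\bar p_t .
$$

**Step 4: Conclusion.** Put $b=\frac12+2\eta$. For small $\nu$, the last display implies $\bar p_{T+1}\le2+b\nu\sum_{t\le T}\bar p_t$. By induction, $\bar p_t\le2(1+b\nu)^{t-1}$. The orthogonal expansion with $T=H$, together with (13), now gives
$$
\operatorname{Var}(c^\top u_{H+1})\le C_\eta\tau^2\sum_{t\le H}p_t\le\frac{C_\eta}ne^{b\nu H}.\qquad∎
$$

### A.9 Proof of Lemma 5 and Theorem 3

By (11), the polynomial $\phi$ is bounded by $1$ on the closed complex unit disc. The function $\mathcal B(\lambda)=\prod_j\frac{\lambda-\lambda_j}{1-\lambda_j\lambda}$ has modulus $1$ on the unit circle, and $\omega_j=-\mathcal B(0)/(\lambda_j\mathcal B'(\lambda_j))$. By the residue theorem,
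$$
\phi(0)-\sum_j\omega_j\phi(\lambda_j)=\frac1{2\pi i}\oint_{|\lambda|=1}\frac{\mathcal B(0)\phi(\lambda)}{\lambda\mathcal B(\lambda)}\,d\lambda .
$$
The right side has modulus at most $|\mathcal B(0)|\le(1-\eta)^k$. The nodes have spacing $\eta/k$, so
$$
\sum_j|\omega_j|\le\sum_j\frac{(k/\eta)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(2k/\eta)^{k-1}}{(k-1)!}\le(2e/\eta)^k .
$$
This proves Lemma 5.

For Theorem 3, choose $\eta\le1/8$ with $\frac12+2\eta<\alpha$. Set
$$a=1-\frac{1/2+2\eta}\alpha>0,\qquad k=\left\lceil\frac{a\log n}{4\log(2e/\eta)}\right\rceil .$$
By Lemma 3 and (5), we may assume $Y_t=M_t+\tau_+G_t$. Lemma 4 gives $\operatorname{Var}\hat\phi(\lambda_j)\le n^{-a+o(1)}$, uniformly in $j$. Lemma 5 and Minkowski's inequality then yield
$$\left(E|\hat J-J|^2\right)^{1/2}\le(1-\eta)^k+n^{-a/4+o(1)}.$$
For some $\beta=\beta(\alpha)>0$ and all large $n$, this is at most $n^{-2\beta}$. Markov's inequality completes the proof. ∎

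### A.10 Proof of Theorem 4

**Step 1: Lower bound.** If $m\varepsilon^2<C_1$, use Step 4 of A.5. Otherwise place an $m$-dimensional copy of Family I in the first $m$ coordinates, and let the other coordinates be independent unit noise. Both assumptions hold, and Step 3 of A.5 applies in dimension $m$.

**Step 2: Few directions are poorly explored.** Fix $h\le t$ and $1\le j\le t-h+1$. For $y\in\mathbb R^n$ write $y_i=\Phi_{h,i}y$, and impose the $mj$ linear conditions $K_iy_i=0$ for $t-j<i\le t$. For these $i$ we then have $y_t=\Theta_iy_i$, where $\Theta_i=A_{t-1}\cdots A_i$.

By (1), $\Sigma_t\succeq\sum_i\Theta_i\Theta_i^\top$. For every $u$, Cauchy–Schwarz gives
$$
(u^\top y_t)^2=\Big(\frac1j\sum_iu^\top\Theta_iy_i\Big)^2\le\frac{|y|^2}j\,u^\top\Sigma_tu .
$$
Taking $u=\Sigma_t^{-1}y_t$ and using $K_ty_t=0$, we get $y_t^\top\Gamma_ty_t\le|y|^2/j$. Thus the $(mj+1)$th largest eigenvalue of $\Phi_{h,t}^\top\Gamma_t\Phi_{h,t}$, if there is one, is at most $1/j$. The largest is at most $\gamma$.

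Put $L=\log(en/m)$ and $d=2\gamma mL$. Summing the eigenvalues in groups of $m$ gives
$$
\operatorname{tr}(\Phi_{h,t}^\top\Gamma_t\Phi_{h,t})\le d+\frac n{t-h+1}\mathbf 1\{t-h+1\le n/m\}.
$$

**Step 3: Upper bound.** Combining this with (9), for $\delta=1/2$,
$$
g_t\le\gamma+\frac{4d}R\sum_{h<t}g_h+\frac{4nL}R\max_{h<t}g_h .
$$
If $R\ge8nL$, passing to running maxima and using induction gives $g_t\le2\gamma(1+8d/R)^{t-1}$. The first inequality in (10) then bounds the variance by $(e^{8dH/R}-1)/m$. This is at most $\varepsilon^2/8$ once $R\ge64dH/\log(1+m\varepsilon^2)$. The stated sample size also ensures $R\ge32n$ and $p_{\rm bad}\le1/8$, so Chebyshev's inequality finishes the proof. ∎
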